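# A Nearly Exponential Separation Between Nadaraya–Watson Regression and Radial Basis Function Networks in High Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yee and Haykin showed that the *Nadaraya–Watson regression estimate (NWRE)* is approximated by a regularized *radial basis function network (RBFN)* of the same size, provided that the targets are rescaled and the regularization parameter varies with the input. We determine how costly it is to remove the input dependence. For every $\delta\in(0,1)$, we construct regression models with i.i.d. samples in dimension $d\to\infty$ for which the Gaussian NWRE attains vanishing mean-square error from polynomially many samples, whereas no unnormalized RBFN with at most $\exp(d^{1-\delta})$ units does asymptotically better than a constant. Each unit may have its own centre, norm weighting matrix and locally bounded kernel, and the weights are unrestricted. A second family of models defeats all such networks with at most $\exp(\sqrt n/(3\ln^4n))$ units, where $n$ is the number of samples given to the NWRE. Conversely, if the targets are bounded and the ratio of input radius to bandwidth is polynomial in $n$, every $n$-point Gaussian NWRE is uniformly approximated by a Gaussian RBFN with $\exp(\mathcal O(\min\{\sqrt n\ln^2n,\ d\ln n\}))$ units. In that regime, the exponents $1$ of $d$ and $1/2$ of $n$ are therefore sharp.**

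***Index Terms*—Approximate degree, kernel regression, lower bounds, neural networks, radial basis functions.**

## I. Introduction

The NWRE [2], [3] and the RBFN both form a weighted sum of kernels. The NWRE then divides by the sum of those kernels, and the usual RBFN does not. Since RBFNs are universal approximators [4], the division is dispensable if network size is ignored. For networks that retain it, the connection with kernel regression was developed in [5]. For those that do not, Yee and Haykin [1, Th. 1] approximated an $n$-point NWRE by an $n$-unit regularized RBFN whose regularization parameter depends on the input. They regarded this dependence as a minor extension, and argued that a well-tuned ordinary RBFN inherits the consistency of the NWRE.

The analysis in [1] fixes the dimension. In high dimension, kernel ridge regression with common rotationally invariant kernels learns only low-degree polynomials from polynomially many samples, under suitable input laws [6], [7]. These results do not cover networks with free centres and metrics. Nor do they give an advantage to the NWRE, which is usually regarded as the poorer method in high dimension [8]. Exponential lower bounds are also known for freely trained networks with one hidden layer [9]–[13], but they concern units that are functions of a *linear* form. An RBFN unit is a function of a *quadratic* polynomial.

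This paper asks how large a network must be to replace the NWRE once its weights may no longer depend on the input. We first prove an inequality for sums of functions of quadratic polynomials that needs no control of the weights. We use it to turn Boolean formulas that resist polynomial approximation into regression models that are easy for the NWRE and hard for every RBFN. Finally, a constructive approximation theorem shows that the resulting separations are nearly the largest possible.

## II. Kernel Regression and Networks with Input-Independent Weights

Let $(\boldsymbol Z(i),Y(i))$, $i=1,\dots,n$, be i.i.d., with $\boldsymbol Z(i)\sim P$ on $\mathbb R^d$ and

$$Y(i)=f(\boldsymbol Z(i))+B(i).\tag{1}$$

The noise $B(i)$ is independent of $\boldsymbol Z(i)$ and has mean zero and fixed variance $\sigma^2\ge0$. We call $(P,f)$ a *model* and write $\|\cdot\|_P$ for the $L_2(P)$ norm. With $K_h(\boldsymbol z)\triangleq\exp(-\|\boldsymbol z\|^2/2h^2)$, the Gaussian NWRE is

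$$\tilde f_n(\boldsymbol z)\triangleq\frac{\sum_iY(i)K_h(\boldsymbol z-\boldsymbol Z(i))}{\sum_iK_h(\boldsymbol z-\boldsymbol Z(i))}.\tag{2}$$

Let $\boldsymbol k_n(\boldsymbol z)$ be the vector of kernel values in (2), $\boldsymbol K_n$ the interpolation matrix, and $\boldsymbol Y_n$ the target vector. The regularized RBFN is $\boldsymbol k_n^\top(\boldsymbol z)(\boldsymbol K_n+\lambda\boldsymbol I)^{-1}\boldsymbol Y_n$. The construction in [1, Lemma 1] is a quantitative form of the identity

$$\tilde f_n(\boldsymbol z)=\lim_{a\to\infty}\boldsymbol k_n^\top(\boldsymbol z)\big(\boldsymbol K_n+a\,\boldsymbol 1^\top\boldsymbol k_n(\boldsymbol z)\,\boldsymbol I\big)^{-1}a\boldsymbol Y_n.\tag{3}$$

Thus the input-dependent regularization parameter supplies the denominator of (2). We exclude this dependence but allow every other design choice. Let $\mathcal G_N$ be the class of functions

$$G(\boldsymbol z)=\sum_{j=1}^N\varphi_j(Q_j(\boldsymbol z))\tag{4}$$

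where each $Q_j$ is a real polynomial of degree at most two, and each $\varphi_j:\mathbb R\to\mathbb R$ is Borel and bounded on bounded sets.

The class contains all networks $\sum_jw_jK^{(j)}(\|\boldsymbol z-\boldsymbol c_j\|_{\boldsymbol U_j})$ with locally bounded Borel kernels $K^{(j)}$ and arbitrary weights, centres and norm weighting matrices. It also contains perceptrons with one hidden layer. A lower bound over $\mathcal G_N$ applies to every training method, including one that knows $P$ and $f$.

## III. An Inequality for Networks on a Torus

Give $\mathbb T\triangleq\mathbb R/2\pi\mathbb Z$ its uniform probability measure, and embed $\mathbb T^L$ in $\mathbb R^{2L}$ by

$$\boldsymbol z(\boldsymbol\theta)\triangleq(\cos\theta_1,\sin\theta_1,\dots,\cos\theta_L,\sin\theta_L).$$

Write $G^\circ(\boldsymbol\theta)\triangleq G(\boldsymbol z(\boldsymbol\theta))$, and set

$$r\triangleq\lceil\ln L\rceil,\qquad\omega\triangleq8r^3.\tag{5}$$

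**Theorem 1:** Let $L\ge4$. Let $g_1,\dots,g_L\in L_2(\mathbb T)$ be complex-valued functions with mean zero, period $2\pi/\omega$, and $\|g_\ell\|_2\le1/4$. Then every $G\in\mathcal G_N$ on $\mathbb R^{2L}$ satisfies

$$\left|\int_{\mathbb T^L}G^\circ(\boldsymbol\theta)\prod_{\ell=1}^L(1+g_\ell(\theta_\ell))\,d\boldsymbol\theta\right|\le7r\sqrt{LN}\,\|G^\circ\|_2.\tag{6}$$

*Proof:* See Appendix A. □

Cauchy–Schwarz alone gives a factor as large as $(17/16)^{L/2}$ in place of $7r\sqrt{LN}$. The right-hand side of (6) involves only the norm of the whole network, so large weights that nearly cancel are of no help.

The proof starts from Kayal's method of *shifted partial derivatives* [14], which gives lower bounds for exact representations of polynomials as sums of powers of low-degree polynomials. What we add is a weighting that turns its rank estimate into an $L_2$ inequality with a loss of only $1+\mathcal O(1/L)$ per circle.

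## IV. Regression Models That Separate the Two Estimates

### A. Construction

A *literal* is a Boolean variable or its negation. A *DNF formula of width $w$* is an OR of distinct *terms*, each an AND of between $1$ and $w$ distinct literals. Fix $w$, and let $F:\{0,1\}^m\to\{0,1\}$ be such a formula with $s\le(2m)^w$ terms. We take $m$ large, and constants may depend on $w$.

For $0<\epsilon<1/2$, the *approximate degree* $\Delta\triangleq\deg_\epsilon(F)$ is the least degree of a real polynomial within $\epsilon$ of $F$ on $\{0,1\}^m$. By linear programming duality [15], there is a real function $\psi$ on $\{0,1\}^m$ with

$$\sum_{\boldsymbol u}|\psi(\boldsymbol u)|=1,\qquad\sum_{\boldsymbol u}\psi(\boldsymbol u)F(\boldsymbol u)>\epsilon,\qquad\sum_{\boldsymbol u}\psi(\boldsymbol u)p(\boldsymbol u)=0\tag{7}$$

for every polynomial $p$ of degree less than $\Delta$. Set

$$\eta\triangleq\frac1{65},\quad\eta'\triangleq\frac\eta{2\sqrt w},\quad J\triangleq\left\lceil\frac{2\ln m}{\eta'}\right\rceil,\quad L\triangleq2mJ,\quad d\triangleq2L.$$

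Take $r$ and $\omega$ from (5), and put $\alpha\triangleq\pi\eta/\omega$, $h\triangleq1/d$ and $K\triangleq K_h$.

*1) Encoding the Boolean Inputs:* Call the multiples of $2\pi/\omega$ in $\mathbb T$ *marks*. An angle is *near* if it is within $\pi\eta'/\omega$ of a mark, and *far* if it is at least $\alpha$ from every mark. Let $\nu_0$ be the uniform density on the far angles, and $\nu_1$ the uniform density on the angles that are near or far. Both have period $2\pi/\omega$ and supports of measure at least $1-\eta$. Hence

$$\|\nu_0-1\|_2,\ \|\nu_1-1\|_2\le\sqrt{\eta/(1-\eta)}=1/8.\tag{8}$$

Assign $J$ circles to each of the $2m$ literals. Given $\boldsymbol u\in\{0,1\}^m$, draw the angles independently, using $\nu_1$ on the circles of true literals and $\nu_0$ on the others. Let $\mu_{\boldsymbol u}$ be the law of $\boldsymbol z(\boldsymbol\theta)$. Let $\mu_*$ be its law when $\boldsymbol\theta$ is uniform.

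*2) Regression Function:* We define labelled *anchors* $(\boldsymbol c_j,y_j)$, $j=1,\dots,M$. One anchor is the origin, with label $0$.

For the others, choose a term of $F$, say with $k$ literals. Choose one circle for each of those literals, and one mark on each chosen circle. Let $\boldsymbol v\in\mathbb R^d$ contain the cosine and sine of each chosen mark in the plane of its circle, and zeros elsewhere. Every such choice gives an anchor

$$\boldsymbol c=2\left(1-\frac{\alpha^2}{4k}\right)\boldsymbol v\tag{9}$$

with label $1$. These anchors satisfy $1\le\|\boldsymbol c\|\le2\sqrt w$, and

$$M\le1+s(J\omega)^w=\mathcal O(s\ln^{4w}m).\tag{10}$$

The regression function is itself an NWRE:

$$f(\boldsymbol z)\triangleq\frac{\sum_jy_jK(\boldsymbol z-\boldsymbol c_j)}{\sum_jK(\boldsymbol z-\boldsymbol c_j)}\in[0,1].\tag{11}$$

*3) Input Law:* Draw $\boldsymbol Z_0$ from the mixture

$$\left(1-\frac2r\right)\sum_{\boldsymbol u}|\psi(\boldsymbol u)|\,\mu_{\boldsymbol u}+\frac1r\,\mu_*+\frac1{rM}\sum_j\delta_{\boldsymbol c_j}\tag{12}$$

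where $\delta_{\boldsymbol c}$ is a point mass. Let $P$ be the law of $\boldsymbol Z_0+\boldsymbol\Xi$, with $\boldsymbol\Xi$ independent and uniform on the ball of radius $d^{-4}$. Then $P$ has a bounded Lebesgue density supported in the ball of radius $\sqrt d$.

### B. The Separation

**Theorem 2:** Consider a sequence of DNF formulas $F$ of fixed width $w$ in $m\to\infty$ variables, and numbers $\epsilon=\epsilon_m\in(0,1/2)$, such that $\Delta=\deg_\epsilon(F)\ge m^{1/3}$. The models above have the following properties.

1) For $1\le n\le2^m$, the NWRE (2) with $h=1/d$ satisfies

$$\mathbb E\|\tilde f_n-f\|_P^2=\mathcal O\!\left((1+\sigma^2)\left(\frac{M\ln^2m}n+\frac1m\right)\right).\tag{13}$$

2) Uniformly over $N\le2^\Delta$ and $G\in\mathcal G_N$,

$$\|G-f\|_P\ge\epsilon-o(1).\tag{14}$$

*Proof:* See Appendix B. □

The constant $1/2$ has squared error at most $1/4$. Thus, when $\epsilon\to1/2$, the networks in (14) gain nothing asymptotically over that constant. We give two instances.

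**Corollary 1:** For every $\delta\in(0,1)$, there are an integer $C$ and a sequence of models with $d\to\infty$ such that the NWRE with $h=1/d$ and $n=d^C$ satisfies $\mathbb E\|\tilde f_n-f\|_P^2\to0$, whereas

$$\inf_{G\in\mathcal G_N}\|G-f\|_P^2\ge\tfrac14-o(1)\qquad\text{for }N\le\exp(d^{1-\delta}).$$

*Proof:* Sherstov [16, Th. 1.2] proved that, for any constants $\delta'>0$ and $C'\ge1$, there are DNF formulas of constant width with $\deg_{1/2-m^{-C'}}(F)=\Omega(m^{1-\delta'})$. Take $\delta'=\delta/2$ and $C'=1$. Since $d=\mathcal O(m\ln m)$, we have $2^\Delta\ge\exp(d^{1-\delta})$ for large $m$. By (10), $M\le m^{w+1}$ for large $m$, so $C=w+2$ suffices in (13). □

**Corollary 2:** There is a sequence of models, with sample sizes $n\ge d\to\infty$, such that the NWRE with $h=1/d$ satisfies $\mathbb E\|\tilde f_n-f\|_P^2\to0$, whereas

$$\inf_{G\in\mathcal G_N}\|G-f\|_P^2\ge\tfrac14-o(1)\qquad\text{for }N\le\exp\!\left(\frac{\sqrt n}{3\ln^4n}\right).$$

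*Proof:* Let $F$ be the OR of $m$ variables, and let $\epsilon=1/2-1/\ln m$. We bound $\Delta$ as in [18]. Averaging an approximating polynomial over inputs of equal Hamming weight gives a univariate polynomial $p$ of no greater degree. It satisfies $p(0),\dots,p(m)\in[-1/2,3/2]$ and $p(1)-p(0)\ge2/\ln m$.

The Ehlich–Zeller and Rivlin–Cheney inequality (see [18]) states that if $p(0),\dots,p(m)$ lie in an interval of length $b$, and $|p'|\ge c$ somewhere in $[0,m]$, then $\deg p\ge\sqrt{cm/(c+b)}$. Hence $\Delta\ge\sqrt{m/(2\ln m)}$.

Here $M=\mathcal O(m\ln^4m)$. With $n=\lfloor m\ln^7m\rfloor$, the bound (13) tends to zero, and $\Delta\ln2\ge\sqrt n/(3\ln^4n)$. □

By the triangle inequality, in both corollaries the NWRE itself is, with probability tending to one, at $L_2(P)$ distance at least $1/2-o(1)$ from every network of the stated size. Yet (3) reproduces it with $n$ units. The input dependence in [1, Th. 1] is therefore essential when the dimension grows.

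## V. Approximating the NWRE with Input-Independent Weights

### A. A Nearly Matching Upper Bound

**Theorem 3:** Consider a Gaussian NWRE with bandwidth $h$, targets in $[-1,1]$, and $n$ inputs in the ball $\{\|\boldsymbol z\|\le R\}\subset\mathbb R^d$. For $0<\epsilon<1$, put

$$\Lambda\triangleq\ln\big(10n(1+R^2/h^2)/\epsilon\big).$$

There is a Gaussian RBFN, with freely chosen centres and one common isotropic bandwidth, that is within $\epsilon$ of this NWRE throughout the ball and has

$$N\le\exp\big(C\min\{\sqrt n\,\Lambda^2,\ d\Lambda\}\big)\tag{15}$$

units, where $C$ is an absolute constant.

*Proof:* See Appendix C. □

Suppose that the NWRE has vanishing mean-square error as $n\to\infty$ along a sequence of models with $|f|\le1$ and with $R/h$ polynomially bounded in $n$, as in our corollaries. With probability tending to one, all $|Y(i)|\le n$. Applying Theorem 3 to the targets $Y(i)/n$ with $\epsilon=n^{-2}$ gives Gaussian RBFNs with vanishing error and

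$$\ln N=\mathcal O(\min\{\sqrt n\ln^2n,\ d\ln n\}).$$

In this regime, the bound on $\ln N$ in Corollary 2 is sharp up to a power of $\ln n$, and $d^{1-\delta}$ in Corollary 1 cannot be replaced by $d^{1+\delta}$.

### B. Comparison to Previous Work

The transfer of approximate degree to another model through a dual function such as (7) follows the pattern matrix method [15]. Our anchors adapt the nearest-neighbor representation of DNF formulas in [17, Th. 9].

A Gaussian unit with a diagonal norm weighting matrix factors across any split of the coordinates. For that subclass, lower bounds with similar exponents can be drawn from known approximate rank bounds [15], [16], [19]. This argument is unavailable for general kernels or full matrices, where one unit can already have large rank. Theorem 1 covers those cases.

Among the results for units with linear arguments, [10] and [11] assume exponentially bounded weights, while [9], [12] and [13] allow unrestricted ones. The hard targets of [9] and [10] are, or are close to, functions of a single quadratic form, so they are easy for the class (4). We know of no earlier superpolynomial lower bound for mean-square approximation of a small normalized network by that whole class.

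## VI. Conclusion

Removing the normalization from an $n$-point Gaussian NWRE costs $\exp(n^{1/2+o(1)})$ units in the worst case, for bounded targets and a polynomial ratio of radius to bandwidth. In terms of the dimension, the NWRE can learn from polynomially many samples a function on which networks of size $\exp(d^{1-\delta})$ do asymptotically no better than a constant. No choice of kernels, centres, metrics, weights or input-independent regularization avoids this loss.

Our models are specially constructed, use i.i.d. samples, and have growing dimension. They do not contradict consistency results in fixed dimension. Whether a comparable separation occurs for the delay vectors of a scalar nonlinear autoregression is left open.

## Appendix A: Proof of Theorem 1

For $\boldsymbol a\in\mathbb Z^L$, write $|\boldsymbol a|\triangleq\sum_\ell|a_\ell|$. Let $B_D$ be the number of such vectors with $|\boldsymbol a|\le D$. A trigonometric polynomial has *degree at most $D$* if all its frequencies satisfy this bound. The following is the shifted-derivative estimate of [14], adapted to the torus.

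**Lemma 1:** Suppose that the $\varphi_j$ in (4) are polynomials. The functions

$$e^{\mathrm i\boldsymbol a\cdot\boldsymbol\theta}\,\partial^{r\boldsymbol\beta}G^\circ,\qquad\boldsymbol a\in\mathbb Z^L,\quad\boldsymbol\beta\in\{0,1\}^L,\quad|\boldsymbol a|+2r|\boldsymbol\beta|\le D$$

span a space of dimension at most $N(rL+1)B_D$.

*Proof:* Each $Q_j^\circ$ has degree at most two, and differentiation does not increase degree. By induction on the multi-index $\boldsymbol\gamma$,

$$\partial^{\boldsymbol\gamma}\varphi_j(Q_j^\circ)=\sum_{\kappa=0}^{|\boldsymbol\gamma|}\varphi_j^{(\kappa)}(Q_j^\circ)\,T_{j,\boldsymbol\gamma,\kappa}$$

with trigonometric polynomials $T_{j,\boldsymbol\gamma,\kappa}$ of degree at most $2\kappa$. The listed functions therefore lie in the span of $e^{\mathrm i\boldsymbol b\cdot\boldsymbol\theta}\varphi_j^{(\kappa)}(Q_j^\circ)$, where $|\boldsymbol b|\le D$, $0\le\kappa\le rL$ and $1\le j\le N$. □

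*Main Proof:* The law of $Q_j^\circ$ has compact support, so polynomials are dense in its $L_2$ space. Both sides of (6) are continuous in $G^\circ\in L_2(\mathbb T^L)$. We may thus assume that every $\varphi_j$ is a polynomial. Then $G^\circ$ has finitely many nonzero Fourier coefficients $\hat G(\boldsymbol k)$.

*1) A weighted matrix.* Put

$$q\triangleq e^{-1/r},\qquad A\triangleq r^2,\qquad S\triangleq\sum_{a\in\mathbb Z}q^{|a|},\qquad S_A\triangleq\sum_{|a|\le A}q^{|a|}.$$

Define $p_a\triangleq q^{|a|}/S_A$ for $|a|\le A$. Define $v_0\triangleq1$ and $v_t\triangleq t^{-r}/4$ for integers $t\ne0$. For vectors, let $p_{\boldsymbol a}$ and $v_{\boldsymbol t}$ be the products over coordinates.

The matrix $\boldsymbol H$ has rows $(\boldsymbol a,\boldsymbol\beta)$ and columns $(\boldsymbol b,\boldsymbol t)$, where $\boldsymbol a,\boldsymbol b\in\{-A,\dots,A\}^L$, $\boldsymbol\beta\in\{0,1\}^L$ and $\boldsymbol t\in\mathbb Z^L$. With $0^0=1$, its entries are

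$$H_{(\boldsymbol a,\boldsymbol\beta),(\boldsymbol b,\boldsymbol t)}\triangleq p_{\boldsymbol a}v_{\boldsymbol t}\,\hat G(\boldsymbol k)\prod_\ell(k_\ell/\omega)^{r\beta_\ell},\qquad\boldsymbol k=\boldsymbol b+\omega\boldsymbol t-\boldsymbol a.\tag{16}$$

Only finitely many entries are nonzero. Consider the linear map that takes a function to its Fourier coefficients at the frequencies $\boldsymbol b+\omega\boldsymbol t$, each multiplied by $v_{\boldsymbol t}$. Row $(\boldsymbol a,\boldsymbol\beta)$ is a scalar multiple of the image of $e^{\mathrm i\boldsymbol a\cdot\boldsymbol\theta}\partial^{r\boldsymbol\beta}G^\circ$ under this map. If $\boldsymbol H_D$ consists of the rows with $|\boldsymbol a|+2r|\boldsymbol\beta|=D$, then Lemma 1 gives

$$\operatorname{rank}\boldsymbol H_D\le N(rL+1)B_D.\tag{17}$$

*2) The integral as a matrix pairing.* For each circle $\ell$, define a matrix $\boldsymbol W^{(\ell)}$ whose only nonzero entries are

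$$W^{(\ell)}_{(a,0),(a,0)}=1,\qquad W^{(\ell)}_{(a,1),(a,t)}=4\hat g_\ell(-\omega t)\quad(t\ne0).$$

Its rows have disjoint supports and norms $1$ or $4\|g_\ell\|_2\le1$. Thus $\boldsymbol W\triangleq\bigotimes_\ell\boldsymbol W^{(\ell)}$ has operator norm at most one.

Let $I$ be the integral in (6). Since $\sum_ap_a=1$, the sum of the entrywise products of $\boldsymbol W$ and $\boldsymbol H$ is

$$\sum_{\boldsymbol t}\hat G(\omega\boldsymbol t)\prod_{\ell:\,t_\ell\ne0}\hat g_\ell(-\omega t_\ell)=I.$$

The last equality is Parseval's identity, because each $g_\ell$ has frequencies only at nonzero multiples of $\omega$.

Pairing a matrix with one of operator norm at most one gives at most its nuclear norm. The nuclear norm is at most the square root of the rank times the Frobenius norm. Applying this to each $\boldsymbol H_D$, and then using Cauchy–Schwarz, we obtain

$$|I|^2\le\Big(\sum_{D\ge0}q^D\operatorname{rank}\boldsymbol H_D\Big)\Big(\sum_{D\ge0}q^{-D}\|\boldsymbol H_D\|_F^2\Big).\tag{18}$$

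*3) The two factors.* We have $\sum_Dq^DB_D=S^L/(1-q)$ and $1/(1-q)\le r+1$. By (17), the first factor in (18) is at most $N(rL+1)(r+1)S^L$.

Since $q^{-2r}=e^2$, the second factor equals $\sum_{\boldsymbol k}|\hat G(\boldsymbol k)|^2\prod_\ell\chi(k_\ell)$, where

$$\chi(k)\triangleq\sum_{\substack{|a|,|b|\le A,\ t\in\mathbb Z\\ b+\omega t-a=k}}q^{-|a|}p_a^2v_t^2\big(1+e^2(k/\omega)^{2r}\big).$$

Every term has $|k/\omega-t|\le2A/\omega=1/(4r)$. Hence $k$ determines $t$, and then $a$ determines $b$. Also $\sum_aq^{-|a|}p_a^2=1/S_A$. If the sum is nonempty, there are two cases.

- If $t=0$, then $S_A\chi(k)\le1+e^2(4r)^{-2r}\le1+e^{-r}\le1+1/L$, because $r\ge2$.
- If $t\ne0$, then $|k/\omega|\le|t|(1+1/(4r))$, so $S_A\chi(k)\le(1+e^{5/2})/16<1$.

The second factor in (18) is therefore at most $eS_A^{-L}\|G^\circ\|_2^2$.

Finally, $S-S_A=2q^{A+1}/(1-q)\le q^AS\le S/L$, so $(S/S_A)^L\le4$. It follows that

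$$|I|^2\le4eN(rL+1)(r+1)\|G^\circ\|_2^2\le49r^2LN\|G^\circ\|_2^2.\qquad\square$$

## Appendix B: Proof of Theorem 2

Throughout, $m$ is sufficiently large. Note that $M$ is polynomial in $m$, $1/\alpha=\mathcal O(\ln^3m)$, and $L\ge520\,m\ln m$.

**Lemma 2:** The function (11) has the following properties.

a) For every $\boldsymbol u$, $\int|f-F(\boldsymbol u)|\,d\mu_{\boldsymbol u}\le1/m$.

b) For every anchor, $|f(\boldsymbol c_j)-y_j|\le1/m$.

c) If $\|\boldsymbol z\|,\|\boldsymbol x\|\le\sqrt d$ and $\|\boldsymbol\xi\|\le d^{-4}$, then

$$\left|\ln\frac{K(\boldsymbol z-\boldsymbol x+\boldsymbol\xi)}{K(\boldsymbol z-\boldsymbol x)}\right|\le3d^{-3/2},\qquad|f(\boldsymbol z+\boldsymbol\xi)-f(\boldsymbol z)|\le\frac1m.$$

*Proof:* a) For the anchor (9) and $\boldsymbol z=\boldsymbol z(\boldsymbol\theta)$,

$$\|\boldsymbol z\|^2-\|\boldsymbol z-\boldsymbol c\|^2=4\left(1-\frac{\alpha^2}{4k}\right)\left(\frac{\alpha^2}4-(k-\boldsymbol v\cdot\boldsymbol z)\right).\tag{19}$$

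Here $k-\boldsymbol v\cdot\boldsymbol z$ is the sum of $1-\cos(\theta_\ell-\theta_\ell')$ over the chosen circles $\ell$ and marks $\theta_\ell'$. If one of these angles $\theta_\ell$ is far, the sum is at least $1-\cos\alpha\ge3\alpha^2/8$, and (19) is at most $-\alpha^2/4$. If each is within $\pi\eta'/\omega=\alpha/(2\sqrt w)$ of its chosen mark, the sum is at most $\alpha^2/8$, and (19) is at least $\alpha^2/4$.

If $F(\boldsymbol u)=0$, every term has a false literal. The first case then holds almost surely for every nonzero anchor, so $f\le Me^{-\alpha^2d^2/8}$.

If $F(\boldsymbol u)=1$, fix a true term. Except with probability at most $w(1-\eta')^J\le w/m^2$, each of its literals has a circle with a near angle. The second case then holds for some anchor, so $1-f\le e^{-\alpha^2d^2/8}$. This proves a).

b) The nonzero anchors have norm at least one. Hence $f(\boldsymbol 0)\le Me^{-d^2/2}$, and $1-f(\boldsymbol c_j)\le e^{-d^2/2}$ when $\boldsymbol c_j\ne\boldsymbol 0$.

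c) The squared distance changes by at most $5d^{-7/2}$, which gives the first bound. Consequently $f$ changes by a factor between $e^{-6d^{-3/2}}$ and $e^{6d^{-3/2}}$, which gives the second. □

*Main Proof:* We take the two assertions in order.

*1) Error of the NWRE.* It suffices to prove (13) pointwise, uniformly over $\|\boldsymbol z\|\le\sqrt d$. Fix such a $\boldsymbol z$. Conditionally on any training inputs, the mean-square error is at most $1+\sigma^2$, because (2) is a convex combination. Put

$$\bar n\triangleq\frac n{rM},\qquad\tau^2\triangleq\frac{3\ln(2Mm)}{\bar n}=\mathcal O\!\left(\frac{M\ln^2m}n\right).$$

If $\tau>1/2$, the claim is immediate. Assume $\tau\le1/2$, so that $\bar n\ge1$.

Record the component of (12) from which each sample was drawn. By the Chernoff bound, every anchor produces between $(1-\tau)\bar n$ and $(1+\tau)\bar n$ samples, except with total probability at most $2Me^{-\tau^2\bar n/3}=1/m$.

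Each remaining sample has the form $\boldsymbol z(\boldsymbol\theta)+\boldsymbol\Xi$. Given its component, the pairs $(\cos\theta_\ell,\sin\theta_\ell)$ are independent. They have mean zero, since their angular densities have period $2\pi/\omega$. As $\|\boldsymbol z\|^2\le2L$, Hoeffding's inequality gives

$$\operatorname{Prob}\{\boldsymbol z\cdot\boldsymbol z(\boldsymbol\theta)\ge L/4\}\le e^{-L/64}.$$

Thus, except with probability at most $2^me^{-L/64}\le1/m$, all these samples satisfy $\|\boldsymbol z-\boldsymbol z(\boldsymbol\theta)\|^2\ge\|\boldsymbol z\|^2+L/2$. By Lemma 2c), their total kernel weight is then at most

$$2^{m+1}e^{-d^2L/4}K(\boldsymbol z)\le S(\boldsymbol z)/m,\qquad S(\boldsymbol z)\triangleq\sum_jK(\boldsymbol z-\boldsymbol c_j).$$

Outside the two exceptional events, Lemma 2b) and c) now yield

$$\sum_iK(\boldsymbol z-\boldsymbol Z(i))=\bar nS(\boldsymbol z)\big(1+\mathcal O(\tau+1/m)\big),$$

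$$\sum_if(\boldsymbol Z(i))K(\boldsymbol z-\boldsymbol Z(i))=\bar nS(\boldsymbol z)\big(f(\boldsymbol z)+\mathcal O(\tau+1/m)\big).$$

The first sum is at least $\bar nS(\boldsymbol z)/3$, and each of its terms is at most $2S(\boldsymbol z)$. Hence the conditional bias is $\mathcal O(\tau+1/m)$. Every normalized weight is at most $6/\bar n$, so the conditional variance is at most $6\sigma^2/\bar n$. The exceptional events contribute at most $2(1+\sigma^2)/m$, and (13) follows.

*2) Error of the networks.* Let $G\in\mathcal G_N$ with $N\le2^\Delta$. Write $\nu_{\boldsymbol u,\ell}$ for the density of $\theta_\ell$ under $\mu_{\boldsymbol u}$. For complex $y$, define

$$\Phi_{\boldsymbol u}(y)\triangleq\int_{\mathbb T^L}G^\circ\prod_\ell\big(1+y(\nu_{\boldsymbol u,\ell}(\theta_\ell)-1)\big)\,d\boldsymbol\theta=\sum_{k=0}^L\phi_k(\boldsymbol u)y^k.$$

Then $\Phi_{\boldsymbol u}(1)=\int G\,d\mu_{\boldsymbol u}$. Each $\nu_{\boldsymbol u,\ell}$ is affine in one coordinate of $\boldsymbol u$, so $\phi_k$ is a polynomial in $\boldsymbol u$ of degree at most $k$.

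By (8), Theorem 1 applies whenever $|y|\le2$. Cauchy's coefficient estimate gives

$$|\phi_k(\boldsymbol u)|\le2^{-k}\,7r\sqrt{LN}\,\|G\|_{\mu_*}.$$

By (7), $\psi$ annihilates the terms with $k<\Delta$. Summing the others, we find

$$\left|\sum_{\boldsymbol u}\psi(\boldsymbol u)\int G\,d\mu_{\boldsymbol u}\right|\le\vartheta\|G\|_{\mu_*},\qquad\vartheta\triangleq14r\sqrt L\,2^{-\Delta/2}.\tag{20}$$

The class $\mathcal G_N$ is invariant under translation. We may therefore apply (20) to $G(\cdot+\boldsymbol\xi)$ for each $\|\boldsymbol\xi\|\le d^{-4}$. Write $E_{\boldsymbol\xi}\triangleq(G-f)(\cdot+\boldsymbol\xi)$. Using (7), Lemma 2a) and c), and $|f|\le1$, we obtain

$$\epsilon\le\frac2m+\sum_{\boldsymbol u}|\psi(\boldsymbol u)|\int|E_{\boldsymbol\xi}|\,d\mu_{\boldsymbol u}+\vartheta\big(1+\|E_{\boldsymbol\xi}\|_{\mu_*}\big).$$

Average over $\boldsymbol\xi$ and apply Cauchy–Schwarz. The mixture weights in (12) give

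$$\epsilon\le\frac2m+\vartheta+\left(\frac1{\sqrt{1-2/r}}+\vartheta\sqrt r\right)\|G-f\|_P.$$

Here $r\to\infty$, and $\vartheta\sqrt r\to0$ because $\Delta\ge m^{1/3}$. This proves (14). □

## Appendix C: Proof of Theorem 3

We use two standard facts about polynomial approximation.

- If a function on $[0,1]^{d'}$ has Lipschitz constant $\kappa$, its Bernstein polynomial of degree $k$ in each variable has uniform error at most $\kappa\sqrt{d'/(4k)}$. The polynomial stays between the extreme values of the function. Both statements follow by writing it as a binomial expectation.
- For $b>0$ and $0<\gamma<1/2$, the function $e^{-x}$ is approximated within $\gamma$ on $[0,b]$ by a polynomial of degree $\mathcal O\big(\sqrt{\max\{b,\ln(1/\gamma)\}\ln(1/\gamma)}\big)$ [20, Th. 4.1].

Denote the NWRE by $\tilde f$, its inputs by $\boldsymbol c_j$, and its targets by $y_j$. Put $\rho\triangleq1+R^2/h^2$ and $X\triangleq10n\rho/\epsilon$, so that $\Lambda=\ln X$. On the ball,

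$$\tilde f=\frac{\sum_jy_je^{s_j}}{\sum_je^{s_j}},\qquad s_j(\boldsymbol z)\triangleq\frac{\boldsymbol z\cdot\boldsymbol c_j-\|\boldsymbol c_j\|^2/2}{h^2}\in[-2\rho,2\rho].$$

As $H\to\infty$, we have $e^{H^2\|\boldsymbol b\|^2/2}K_H(\boldsymbol z-H^2\boldsymbol b)\to e^{\boldsymbol b\cdot\boldsymbol z}$ uniformly on the ball. It therefore suffices to approximate $\tilde f$ within $\epsilon/2$ by a linear combination of $N$ exponentials $e^{\boldsymbol b\cdot\boldsymbol z}$.

*1) The bound in terms of $d$.* The function $\tilde f$ depends only on orthonormal coordinates $z_1,\dots,z_{d'}$ in the span of the $\boldsymbol c_j$, where $d'\le\min\{d,n\}$. Its gradient has norm at most $2R/h^2$ everywhere. It is thus $11\rho$-Lipschitz in the variables $x_i\triangleq e^{(z_i-R)/(2R)}\in[1/e,1]$.

Extend it to $[0,1]^{d'}$ by replacing $x_i$ with $\max\{x_i,1/e\}$. Its Bernstein polynomial of degree $\lceil X^3\rceil$ has error at most $\epsilon/2$. This polynomial has $\exp(\mathcal O(d\Lambda))$ monomials, each a multiple of an exponential $e^{\boldsymbol b\cdot\boldsymbol z}$.

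*2) The bound in terms of $n$.* For $\boldsymbol a\in[0,\infty)^n$, define

$$\Psi(\boldsymbol a)\triangleq\Big(\sum_jy_ja_j\Big)\exp\Big(-\sum_ja_j\Big).$$

Each partial derivative of $\Psi$ is bounded in absolute value by $(1+\sum_ja_j)e^{-\sum_ja_j}\le1$. Substituting $x=e^{-t}$ shows that

$$\tilde f=\int_{-\infty}^\infty\Psi(e^{s_1-t},\dots,e^{s_n-t})\,dt.\tag{21}$$

Let $T\triangleq2\rho+\Lambda\le X/2$ and $S\triangleq\sum_je^{s_j}$. Restricting (21) to $[-T,T]$ causes an error of at most

$$\exp(-e^TS)+e^{-T}S\le e^{-X}+n/X\le\epsilon/5.$$

Put $V\triangleq6\Lambda\le1.4X$. We make three changes to the integrand.

i) Replace $e^{s_j-t}$ by $a_{j,t}\triangleq\min\{e^{s_j-t},V\}$. If any argument changes, the sum of the arguments is at least $V$ both before and after. The error is therefore at most $2Ve^{-V}\le2X^{-3}$.

ii) Regard $a_{j,t}$ as a function of $x_j\triangleq e^{(s_j-2\rho)/(4\rho)}\in[1/e,1]$, extended as a constant on $[0,1/e]$. Its Lipschitz constant is at most $11\rho V\le2X^2$. Replace it by its Bernstein polynomial $\tilde a_{j,t}\in[0,V]$ of degree $k_1\triangleq\lceil X^{12}\rceil$. This changes $\Psi$ by at most $nX^{-4}\le X^{-3}$.

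iii) Replace $e^{-x}$ in the definition of $\Psi$ by a polynomial $p$ with error at most $X^{-5}$ on $[0,nV]$ and degree $k_2=\mathcal O(\sqrt n\,\Lambda)$. The resulting error is at most $nVX^{-5}\le X^{-3}$.

After integration, these changes cost at most $4X^{-2}\le\epsilon/5$. Thus $\tilde f$ is within $\epsilon/2$ of

$$\int_{-T}^T\Big(\sum_jy_j\tilde a_{j,t}\Big)\,p\Big(\sum_j\tilde a_{j,t}\Big)\,dt.$$

This is a polynomial in $x_1,\dots,x_n$. Each of its monomials is a product of at most $k_2+1$ factors $x_j^i$ with $1\le i\le k_1$. It therefore has at most

$$(nk_1+1)^{k_2+1}=\exp(\mathcal O(\sqrt n\,\Lambda^2))$$

monomials, each a multiple of an exponential $e^{\boldsymbol b\cdot\boldsymbol z}$. □
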